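\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbf{x}}
\newcommand{\A}{\mathbf{a}}
\newcommand{\B}{\mathbf{b}}
\newcommand{\G}{\mathbf{g}}
\newcommand{\fma}{{\small\texttt{fma}}}

\title{On the Subtraction-Free Complexity\\ of the Chain Rule of High Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chain rule of order $p$ combines given elemental derivatives by
fused multiply-add operations. Minimizing their number is known to be NP-hard.
We ask how the minimum grows with $p$ when all elemental derivatives are
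independent inputs and no subtraction is used.

For a chain of $q\ge2$ scalar functions the minimum lies between
$\Omega(qp^2)$ and $\mathcal{O}(qp^2\log p)$. The best earlier subtraction-free
bound known to us is $\mathcal{O}(qp^{5/2})$. For chains of maps on $\R^n$ with
$n$ fixed, it lies between $\Omega(qp^{2n})$ and $\mathcal{O}(qp^{2n}\log p)$.
More generally, we determine it up to a factor $\log p$ for all chains of
bounded, nonincreasing dimensions. If a scalar function of a fixed number of
arguments is applied to a map with a larger number of inputs, then all
derivatives up to order $p$ cost as much as one application of the Leibniz rule,
up to constant factors.
\end{abstract}

\section{Introduction}

Naumann \cite{Naumann2021}, extending his work on Jacobians \cite{Naumann2008},
showed that it is NP-hard to minimize the number of fused multiply-add (\fma)
operations in the chain rule of any order $p$. In his reduction only one
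elemental function is nonlinear, and the optimal cost is the same for all $p$.
This leaves open what the order itself costs. How many \fma\ are needed when all
elemental derivatives are present?

Consider a chain of sufficiently smooth elemental functions
\begin{equation}\label{eq:chain}
F=F_q\circ\dots\circ F_1,\qquad F_i:\R^{n_{i-1}}\to\R^{n_i},\qquad n_0=n .
\end{equation}
After translations, every $F_i$ is evaluated at $0$ and satisfies $F_i(0)=0$.
The partial derivatives of the $F_i$ up to order $p$ are given. Each entry of
the $p$-th derivative $F^{[p]}$ is a polynomial in these data with nonnegative
coefficients. An \emph{\fma\ program} is a sequence of instructions
\begin{equation}\label{eq:fma}
v=v_1\cdot v_2+v_3
\end{equation}
whose operands are inputs, nonnegative real constants, or earlier results. It
must produce the required polynomials identically. The inputs may take values of
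either sign. Constants are not discussed in \cite{Naumann2021}. We admit
nonnegative ones to supply the combinatorial factors of the chain rule. Thus our
programs are monotone arithmetic circuits: they may regroup the terms of the
chain rule in any way, but they cannot create terms that cancel later.

We use multi-index notation, with degree $|\alpha|=\sum_i\alpha_i$ and unit
vectors $e_i$. A finite set $I\subset\N^n$ is \emph{downward closed} if
$\alpha\le\gamma\in I$ implies $\alpha\in I$. The Leibniz rule gives all
derivatives $\partial^\gamma$, $\gamma\in I$, of a product of two functions as
sums with a total of
\begin{equation}\label{eq:M}
M(I)=\#\{(\alpha,\beta):\alpha+\beta\in I\}
\end{equation}
terms. For $I_{n,p}=\{\gamma\in\N^n:|\gamma|\le p\}$ we have
$M(I_{n,p})=\binom{2n+p}{p}$, which is $\Theta(p^{2n})$ for fixed $n$.

For two scalar functions the chain rule is Fa\`a di Bruno's formula, and
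evaluating it amounts to composing truncated power series. The classical methods
use $p$ truncated products, hence $\mathcal{O}(p^3)$ \fma. A recent multivariate
implementation of this kind is \cite{Imoto2026}. Standard elementals such as
$\exp$ need only $\mathcal{O}(p^2)$ operations because they satisfy simple
differential equations \cite[Chapter~13]{Griewank2008}. No such shortcut applies
to arbitrary given derivatives. The first algorithm of Brent and Kung
\cite{Brent1978}, which builds on \cite{Paterson1973}, is subtraction-free when
run with classical multiplication. It takes $\mathcal{O}(p^{5/2})$ \fma, and its
direct analogue for maps on $\R^n$ takes $\mathcal{O}(p^{5n/2})$. We know of no
better subtraction-free bounds. An $\mathcal{O}(p^{5/2})$ method is used in
\cite{Sheldon2018}, where orders reach the thousands and numerical stability is
a central concern. With subtraction, Kinoshita and Li \cite{Kinoshita2024}
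compose univariate series in nearly linear time. Their method rests on the
cancellation of the odd terms of a product $Q(x)Q(-x)$, so it does not give an
\fma\ program even with classical multiplication.

We show that the exponents $5/2$ and $5n/2$ can be lowered to $2$ and $2n$, at
the price of a factor $\log p$, and no further. Theorem~\ref{thm:one} treats a
single composition. It removes the logarithm if the outer function has a fixed
number $r<n$ of arguments. Theorem~\ref{thm:chain} determines the cost of every
chain with bounded, nonincreasing dimensions and independent elemental
derivatives up to a factor $\log p$, uniformly in the length $q$.
Theorem~\ref{thm:ideal} shows that a univariate elemental costs
$\mathcal{O}(\log p)$ Leibniz products on every downward closed set of
derivatives.

The upper bounds come from a simple observation. A term of Fa\`a di Bruno's
formula corresponds to a partition of $p$, and the $k$-th largest part is at
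most $p/k$. Hence the $k$-th derivative of the outer function should only have
to meet $\mathcal{O}(p/k)$ coefficients of the inner function. The task is to
arrange this so that every term receives its exact coefficient. We use two known
devices. One is the Taylor expansion about the low-order part of the inner
function, from the second algorithm in \cite{Brent1978}. The other is the
recovery of $f^{(k)}\circ a$ from $f^{(k+1)}\circ a$ by integration, as in van
der Hoeven \cite[Section~3.4]{Hoeven2002}. What is new is their combination over
all dyadic scales in one sweep. The lower bounds combine the rigidity of
monotone computations, which Schnorr \cite{Schnorr1976} used to prove a
quadratic bound for convolution, with a rank argument in the style of Strassen
\cite{Strassen1973}. The rank supplies the factor $q$.

\section{Complexity Analysis}

Our question is the following.

\begin{definition}[\textsc{Dense Chain Rule Evaluation}]\leavevmode
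\begin{itemize}
\item[] \emph{INSTANCE:} An order $p\ge2$ and a chain \eqref{eq:chain} with
$q\ge2$. Every partial derivative $\partial^\alpha$, $1\le|\alpha|\le p$, of
every component of every $F_i$ is a separate indeterminate.
\item[] \emph{QUESTION:} What is the least length $C_p(n_0,\dots,n_q)$ of an
\fma\ program that computes all entries of $F^{[p]}$?
\end{itemize}
\end{definition}

The basic step is a single composition.

\begin{definition}[\textsc{Taylor Propagation}]\leavevmode
\begin{itemize}
\item[] \emph{INSTANCE:} A downward closed set $I\subset\N^n$ of maximal degree
$p\ge1$, and functions $\G:\R^n\to\R^r$ and $f:\R^r\to\R$ whose partial
derivatives of orders $1,\dots,p$ are separate indeterminates.
\item[] \emph{QUESTION:} What is the least length $D(I,r)$ of an \fma\ program
that computes $\partial^\gamma(f\circ\G)(0)$ for all $\gamma\in I\setminus\{0\}$?
\end{itemize}
\end{definition}

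All our upper bounds for these two problems follow from one algorithm.

\begin{lemma}\label{lem:sweep}
For every instance of \textsc{Taylor Propagation},
\[
D(I,r)\le(r+2)\sum_{\alpha+\beta\in I,\ \beta\ne0}
\left(\frac{4p}{|\beta|}\right)^{r}.
\]
\end{lemma}

\begin{proof}
Replace $f$ by its Taylor polynomial of degree $p$. We compute with series in
$\X=(x_1,\dots,x_n)$ modulo all monomials $\X^\gamma$ with $\gamma\notin I$. The
Euler operator $E\X^\gamma=|\gamma|\X^\gamma$ is a derivation of this ring. On
series without constant term it has an inverse, which multiplies the coefficient
of $\X^\gamma$ by $1/|\gamma|$.

Let $S=\lfloor\log_2p\rfloor+1$. For $0\le s\le S$ let $\A^s$ consist of the
terms of $\G$ of degree less than $2^s$. Then $\A^0=0$ and $\A^S=\G$. Put
\begin{equation}\label{eq:L}
L_s=\sum_{t=s}^{S-1}\left\lfloor\frac{p}{2^t}\right\rfloor<\frac{2p}{2^s}.
\end{equation}
The algorithm has stages $s=0,\dots,S-1$. Stage $s$ receives the series
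\begin{equation}\label{eq:inv}
(\partial^\kappa f)(\A^s),\qquad\kappa\in\N^r,\quad|\kappa|=L_s,
\end{equation}
and returns the same data for $s+1$. For $s=0$ these are the constants
$\partial^\kappa f(0)$, which are inputs or zero. For $s=S$ we have $L_S=0$, and
\eqref{eq:inv} is the desired series $f(\G)$.

\emph{Stage $s$.} Write $\A=\A^s$, $\B=\A^{s+1}-\A^s$ and
$K=L_s-L_{s+1}=\lfloor p/2^s\rfloor$. For $|\kappa|=L_s$ let both $U_\kappa$ and
$V_\kappa$ be the series \eqref{eq:inv}. For $k=K-1,\dots,0$ and all $\kappa$
with $|\kappa|=L_{s+1}+k$ compute
\begin{align}
U_\kappa&=\partial^\kappa f(0)+E^{-1}\sum_{i=1}^rU_{\kappa+e_i}\cdot Ea_i,
\label{eq:U}\\
V_\kappa&=U_\kappa+\frac1{k+1}\sum_{i=1}^rV_{\kappa+e_i}\cdot b_i.
\label{eq:V}
\end{align}
Return the $V_\kappa$ with $|\kappa|=L_{s+1}$. All constants are nonnegative.

\emph{Correctness.} The first-order chain rule gives
\[
E\bigl((\partial^\kappa f)(\A)\bigr)
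=\sum_{i=1}^r(\partial^{\kappa+e_i}f)(\A)\cdot Ea_i ,
\]
and the constant term of $(\partial^\kappa f)(\A)$ is $\partial^\kappa f(0)$.
Hence $U_\kappa=(\partial^\kappa f)(\A)$ by descending induction on $|\kappa|$.
Let $\nabla_{\B}=\sum_ib_i\partial_i$, where $\partial_i$ acts on the arguments
of $f$ only. A second descending induction, using \eqref{eq:V}, gives
\[
V_\kappa=\sum_{j=0}^{K-k}\frac{k!}{(k+j)!}\,
(\nabla_{\B}^{\,j}\,\partial^\kappa f)(\A)
\qquad\text{for }|\kappa|=L_{s+1}+k .
\]
For $k=0$ this is the Taylor expansion of $(\partial^\kappa f)(\A+\B)$ up to
order $K$ in $\B$. The omitted terms have degree at least $(K+1)2^s>p$ in $\X$,
so they vanish. This proves \eqref{eq:inv} for $s+1$.

\emph{Cost.} Each $\kappa$ with $|\kappa|<L_0$ is treated in exactly one stage.
Consider the coefficient of $\X^\beta$ in $g_i$, where $2^s\le|\beta|<2^{s+1}$.
It is not used before stage $s$. It belongs to $\B$ in stage $s$ and to $\A$
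afterwards. By \eqref{eq:L} it is therefore used only for indices with
$|\kappa|<L_s<4p/|\beta|$, of which there are at most $(4p/|\beta|)^r$. For each
of them it enters just one of \eqref{eq:U} and \eqref{eq:V}, at the cost of one
\fma\ for every $\alpha$ with $\alpha+\beta\in I$. Let $\Sigma$ denote the sum in
the statement. Then all sums of products in \eqref{eq:U} and \eqref{eq:V}
together cost at most $r\Sigma$.

Put $N=|I|-1$. Applying $E^{-1}$ in \eqref{eq:U}, and scaling and adding in
\eqref{eq:V}, costs $2N$ for each $\kappa$. This is at most
$2N(2p)^r\le N(4p)^r$ in total. Forming the coefficients of $\G$ and $E\G$ from
the inputs, and converting the result to derivatives, costs
$(2r+1)N\le N(4p)^r$. Every nonzero $\gamma\in I$ is a sum $\alpha+\beta$ with
$|\beta|=1$, so $N(4p)^r\le\Sigma$. The total is at most $(r+2)\Sigma$.
\end{proof}

For the lower bounds we give each input a \emph{weight} in $\mathbb{Z}^d$. The
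weight of a monomial is the sum of the weights of its factors. A polynomial is
\emph{isobaric} if all its monomials have the same weight. We write $v^{(k)}$
for the part of $v$ of ordinary degree $k$ in the inputs.

\begin{lemma}\label{lem:graded}
Suppose that an \fma\ program of length $C$ computes a set of isobaric
polynomials. Then there are at most $C$ products $\pi_w$, each of two nonzero
isobaric linear forms, such that every output $y$ satisfies
\[
y^{(2)}=\sum_wc_w\pi_w,\qquad y^{(3)}=\sum_wm_w\pi_w
\]
with real numbers $c_w$ and linear forms $m_w$ that depend on $y$.
\end{lemma}

\begin{proof}
Whenever $v_1v_2=0$ in \eqref{eq:fma}, replace both factors by the constant $0$.
Then delete all instructions from which no output is reached. No monomials
cancel. So if $v$ is isobaric, then $v_1v_2$ and $v_3$ are isobaric. If
$v_1v_2\neq0$, then multiplying the monomials of $v_1$ by one fixed monomial of
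$v_2$ shows that $v_1$ is isobaric, and likewise for $v_2$. Working backwards
from the outputs, we find that all operands are isobaric.

Let the $\pi_w$ be the nonzero products $v_1^{(1)}v_2^{(1)}$, at most one for
each instruction. The claim is trivial for inputs and constants. It follows for
all results by induction from
\begin{align*}
v^{(2)}&=v_1^{(1)}v_2^{(1)}+v_1^{(0)}v_2^{(2)}+v_1^{(2)}v_2^{(0)}+v_3^{(2)},\\
v^{(3)}&=v_1^{(1)}v_2^{(2)}+v_1^{(2)}v_2^{(1)}
        +v_1^{(0)}v_2^{(3)}+v_1^{(3)}v_2^{(0)}+v_3^{(3)}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:one}
Every instance of \textsc{Taylor Propagation} satisfies $D(I,r)\ge M(I)/5$. For
$p\ge2$, with implied constants that depend only on $r$,
\[
D(I_{n,p},r)=
\begin{cases}
\Theta\bigl(\binom{2n+p}{p}\bigr)&\text{if }r<n,\\
\mathcal{O}(p^{2n}\log p)&\text{if }r=n,\\
\mathcal{O}(p^{n+r})&\text{if }r>n.
\end{cases}
\]
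\end{theorem}

\begin{proof}
Write $D=D(I,r)$ and $N=|I|-1\ge1$. The $N$ outputs are distinct, and none is an
input or a constant. Hence $N\le D$. Now substitute the derivatives of $f=z_1^2$
for those of $f$, and give $\partial^\beta g_i(0)$ the weight $\beta$. The
outputs become isobaric. They contain the monomial
$\partial^\alpha g_1(0)\,\partial^\beta g_1(0)$ whenever $\alpha,\beta\ne0$ and
$\alpha+\beta\in I$. By Lemma~\ref{lem:graded}, some $\pi_w$ has factors of
weights $\alpha$ and $\beta$. So there are at most $2D$ such ordered pairs.
Exactly $2N+1$ pairs in \eqref{eq:M} have a zero member. Thus
$M(I)\le2D+2N+1\le5D$.

For $I=I_{n,p}$, Lemma~\ref{lem:sweep} gives $D\le(r+2)(4p)^r\sigma$, where
\[
\sigma=\sum_{j=1}^pj^{-r}\binom{j+n-1}{n-1}\binom{p-j+n}{n}.
\]
If $n\le r$, the $j$-th term is $\mathcal{O}(j^{n-1-r}p^n)$. This yields the
second and third cases. If $r<n$, use $j^{-r}\le(r+1)!/((j+1)\cdots(j+r))$ and
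Vandermonde's identity to obtain
\begin{align*}
\sigma&\le\frac{(r+1)!}{(n-1)\cdots(n-r)}
\sum_{j=1}^p\binom{j+n-1}{n-r-1}\binom{p-j+n}{n}\\
&\le\frac{(r+1)!}{(n-1)\cdots(n-r)}\binom{2n+p}{2n-r}
=(r+1)!\binom{2n+p}{p}\prod_{i=1}^r\frac{2n+1-i}{(n-i)(p+i)}.
\end{align*}
Since $(2n+1-i)/(n-i)=2+(i+1)/(n-i)\le r+3$, the last product is at most
$((r+3)/p)^r$. Together with the lower bound this yields the first case.
\end{proof}

A program for a long chain need not proceed by composing two functions at a
time. It may share work among distant elementals. The main theorem shows that,
for bounded nonincreasing dimensions, this saves at most a logarithmic factor.

\begin{theorem}\label{thm:chain}
Let $n=n_0\ge n_1\ge\dots\ge n_q\ge1$, $q\ge2$ and $p\ge2$. Put
$\lambda_i=\log_2p$ if $n_i=n_{i-1}$, and $\lambda_i=1$ otherwise. There are
constants $c,c'>0$, depending only on $n$, such that
\[
c\sum_{i=1}^{q-1}p^{2n_{i-1}}\ \le\ C_p(n_0,\dots,n_q)\ \le\
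c'\sum_{i=1}^{q-1}\lambda_i\,p^{2n_{i-1}}.
\]
In particular, for fixed $n$, the cost $C_p(n,\dots,n)$ is $\Omega(qp^{2n})$ and
$\mathcal{O}(qp^{2n}\log p)$. For a fixed chain as above with $n_1<n$, the cost
is $\Theta(p^{2n})$.
\end{theorem}

\begin{proof}
For the upper bound, compute all derivatives up to order $p$ of
$(F_q\circ\dots\circ F_{i+1})\circ F_i$ for $i=q-1,\dots,1$. Each of the
$n_q\le n$ components is an instance of Theorem~\ref{thm:one} with $n_{i-1}$
variables and $r=n_i\le n_{i-1}$.

For the lower bound, write $C=C_p(n_0,\dots,n_q)$ and fix $d\in\{1,\dots,n\}$.
The indices $i\le q-1$ with $n_{i-1}\ge d$ are $1,\dots,\ell$ for some
$\ell\ge1$. It suffices to prove
\begin{equation}\label{eq:goal}
C=\Omega(\ell p^{2d}),
\end{equation}
because summation over $d$ then gives the claim. The tensor $F^{[p]}$ depends on
at least one input from every $F_i$, so $C\ge q/3$. We may therefore assume that
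$p$ is large in terms of $n$.

\emph{A special chain.} Call $\alpha\in\N^d$ \emph{admissible} if $\alpha_1\ge2$
and $|\alpha|\le p$. For $t=1,\dots,\ell$ let
\[
A_t(\mathbf z)=\sum_{\alpha\text{ admissible}}
u_{t,\alpha}\,\frac{\mathbf z^\alpha}{\alpha!},\qquad\mathbf z=(z_1,\dots,z_d),
\]
with indeterminates $u_{t,\alpha}$. Let the first component of $F_t$ be
\[
z_1+A_t(\mathbf z)\quad(t\le\ell),\qquad z_1^3\quad(t=\ell+1),\qquad
z_1\quad(t>\ell+1).
\]
For $t<\ell$ let components $2,\dots,d$ be $z_2,\dots,z_d$. Let all other
components be zero. This choice renames some inputs as $u_{t,\alpha}$ and
replaces the rest by nonnegative constants. Hence we obtain an \fma\ program of
length $C$ for the derivatives $y_\delta=\partial^\delta Y(0)$, $\delta\in\N^d$,
$|\delta|=p$, of the first component $Y$ of $F$. We have
\[
Y=\Phi_1\Phi_2\cdots\Phi_\ell\,x_1^3,\qquad
\Phi_th=h(x_1+A_t,x_2,\dots,x_d)=\sum_{k\ge0}\frac{A_t^k}{k!}\,\partial_1^kh .
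\]
Each factor $u_{t,\alpha}$ shifts the exponent of $\X$ by $\alpha-e_1$. Give
$u_{t,\alpha}$ this weight. Then $y_\delta$ is isobaric of weight $\delta-3e_1$,
and Lemma~\ref{lem:graded} applies. A nonzero isobaric linear form involves only
one \emph{block} $u_{1,\alpha},\dots,u_{\ell,\alpha}$ of variables. For
$\alpha\ne\beta$ let $\nu(\alpha,\beta)$ be the number of products $\pi_w$ with
one factor in block $\alpha$ and the other in block $\beta$. Summing over ordered
pairs gives
\begin{equation}\label{eq:nu}
\sum_{\alpha\ne\beta}\nu(\alpha,\beta)\le2C .
\end{equation}

\emph{A rank bound.} Let $\alpha,\beta,\gamma$ be admissible and pairwise
distinct, with $|\alpha|+|\beta|+|\gamma|=p$. Let $T_{ijk}$ be the coefficient of
$u_{i,\alpha}u_{j,\beta}u_{k,\gamma}$ in $y_{\alpha+\beta+\gamma}$. A term
$m_w\pi_w$ contributes to the $\ell\times\ell\times\ell$ tensor $T$ only if the
factors of $\pi_w$ lie in two different blocks among these three. In that case it
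contributes a tensor of rank at most one. Thus
\begin{equation}\label{eq:rank}
\nu(\alpha,\beta)+\nu(\alpha,\gamma)+\nu(\beta,\gamma)\ge\operatorname{rank}T .
\end{equation}
For $2\le i,j\le\ell$, the coefficient of $u_{i,\alpha}u_{j,\beta}$ in
$\Phi_2\cdots\Phi_\ell\,x_1^3$ is
\[
\frac{3\,Q_{ij}}{\alpha!\,\beta!}\,\X^{\alpha+\beta+e_1},\qquad
Q_{ij}=\begin{cases}
\alpha_1+2&\text{if }i>j,\\
2&\text{if }i=j,\\
\beta_1+2&\text{if }i<j.
\end{cases}
\]
Indeed, it comes from $A_j\partial_1(3x_1^2A_i)$ if $i>j$, from $3x_1A_i^2$ if
$i=j$, and symmetrically if $i<j$. The factor $u_{1,\gamma}$ is then supplied by
the term $A_1\partial_1$ of $\Phi_1$. So the slice $(T_{ij1})_{i,j\ge2}$ is a
positive multiple of $Q$. Subtracting $\alpha_1+2$ from all entries of $Q$
changes the rank by at most one. It leaves a triangular matrix of size $\ell-1$
with diagonal entries $-\alpha_1\ne0$. Hence $\operatorname{rank}T\ge\ell-2$. The
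term $A_\ell^3$ of $Y$ shows that $T\ne0$. Therefore
\[
\operatorname{rank}T\ge\max(1,\ell-2)\ge\ell/3 .
\]

\emph{Counting.} There are $\binom{p+3d-7}{3d-1}$ ordered admissible triples of
total degree $p$. Only $\mathcal{O}(p^{2d-1})$ of them have two equal members.
So \eqref{eq:rank} holds for $\tau=\Omega(p^{3d-1})$ triples. Two members of a
triple determine the degree of the third, which leaves at most
$\binom{p+d-1}{d-1}$ choices for it. Summing \eqref{eq:rank} and using
\eqref{eq:nu} gives
\[
\frac{\tau\ell}{3}\le6\,C\binom{p+d-1}{d-1},
\]
which proves \eqref{eq:goal}.
\end{proof}

To illustrate the algorithm, take $n=r=1$, $p=7$ and $g=g_1x+\dots+g_7x^7$. Here
$(L_0,L_1,L_2,L_3)=(11,4,1,0)$, and the stages are as follows.
\[
\begin{array}{c|c|l|l|l}
s&\kappa&a&b&\text{result}\\\hline
0&10,\dots,4&0&g_1x&f^{[4]}(g_1x)\\
1&3,2,1&g_1x&g_2x^2+g_3x^3&f'(g_1x+g_2x^2+g_3x^3)\\
2&0&g_1x+g_2x^2+g_3x^3&g_4x^4+\dots+g_7x^7&f(g)
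\end{array}
\]
If $\sum_jw_jx^j$ is the result of stage $1$, then stage $2$ computes the
coefficient of $x^7$ in $f(g)$ as
\[
\tfrac17\,(g_1w_6+2g_2w_5+3g_3w_4)+g_4w_3+g_5w_2+g_6w_1+g_7w_0 .
\]
For instance, $w_5$ contains $f'''g_2g_3$ and $w_4$ contains $f'''g_2^2/2$. The
monomial $f'''g_2^2g_3$ thus receives the coefficient $(2+3/2)/7=1/2$, as it does
in $f'''g^3/3!$. For general $p$, stage $s$ treats at most $p/2^s$ indices
$\kappa$, with fewer than $2^{s+1}p$ products each. The scalar algorithm
therefore takes at most $2p^2\log_2p+\mathcal{O}(p^2)$ \fma.

One might hope to show that the logarithm is necessary by the standard methods
for monotone circuits \cite{Jerrum1982,Schnorr1976}. These depend only on which
monomials occur. For two scalar functions no such argument can succeed.

\begin{proposition}\label{prop:support}
For scalar $f$ and $g$, some polynomial with exactly the same monomials as
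$(f\circ g)^{[p]}$ has an \fma\ program of length $\mathcal{O}(p^2)$.
\end{proposition}

\begin{proof}
Let $f_j$ and $g_j$ now denote the $j$-th derivatives, with $g_0=0$. Say that a
polynomial has \emph{type} $(k,m)$ if its monomials are exactly the products
$g_{j_1}\cdots g_{j_k}$ with positive indices that sum to $m$. The
Erd\H{o}s--Ginzburg--Ziv theorem \cite{EGZ1961} states that among any $2t-1$
integers there are $t$ whose sum is divisible by $t$. So every monomial with at
least $2t$ factors contains $t$ factors whose index sum is a multiple of $t$.

Set $G_1[m]=B_1[m]=g_m$ for $0\le m\le p$. For $t=1,2,4,\dots$ with $2t\le p$
compute, for $0\le m\le p$ and in order of increasing $k$,
\begin{align*}
G_{2t}[m]&=\sum_iG_t[i]\,G_t[m-i]&&\text{if }2t\mid m,\\
B_k[m]&=\sum_iG_t[i]\,B_{k-t}[m-i]&&\text{if }2t\le k<4t\text{ and }t\mid p-m .
\end{align*}
Here $i$ runs over the multiples of $t$ in $[0,m]$. Every operand is available
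when needed. By induction and the preceding remark, $G_t[m]$ has type $(t,m)$ and
$B_k[m]$ has type $(k,m)$. Hence $\sum_{k=1}^pf_kB_k[p]$ has the required
monomials. Step $t$ costs at most $(2t+1)(p/t+1)^2=\mathcal{O}(p^2/t)$, and these
costs sum to $\mathcal{O}(p^2)$.
\end{proof}

\section{Tangents and Adjoints}

Applications often need only part of a derivative tensor. A tangent of order $p$
in which the direction $\dot\X_i$ occurs $\delta_i$ times is the derivative
$\partial^\delta$ at $\theta=0$ of $F(\X+\sum_i\theta_i\dot\X_i)$, where
$|\delta|=p$. It is obtained by propagating the box
$I=\{\gamma:\gamma\le\delta\}$, for which $M(I)=\prod_i\binom{\delta_i+2}{2}$.
Differential operators lead to general downward closed sets \cite{Imoto2026}.
For univariate elementals we can treat all of these sets at once.

\begin{theorem}\label{thm:ideal}
There is an absolute constant $c$ such that every downward closed set $I$ of
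maximal degree $p\ge1$, in any number of variables, satisfies
\[
M(I)/5\le D(I,1)\le c\,M(I)\log_2(2p).
\]
\end{theorem}

\begin{proof}
The lower bound is part of Theorem~\ref{thm:one}. For the upper bound we use a
theorem of Hibi \cite{Hibi1989}: if all maximal elements of a downward closed set
have degree $m$, and $h_j$ is the number of its elements of degree $j$, then
$h_0\le h_1\le\dots\le h_{\lfloor m/2\rfloor}$. It has the following consequence.
\begin{itemize}
\item[$(*)$] If all maximal elements of a downward closed set $J$ have degree at
least $H>0$, and $K\ge1$ is an integer, then at most $2K|J|/H$ elements of $J$
have degree less than $K$.
\end{itemize}
To see this, apply Hibi's theorem to the elements of degree at most
$m=\lceil H\rceil$. The first $\lfloor m/2\rfloor+1\ge H/2$ numbers $h_j$ are
nondecreasing. This gives $(*)$ for $K\le H/2$, and $(*)$ is trivial for larger
$K$.

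For $P=1,2,4,\dots$ with $P\le p$, let $I_P$ be the downward closure of
$\{\gamma\in I:P\le|\gamma|<2P\}$. These sets cover $I$, and the maximal elements
of $I_P$ have degree at least $P$. We run the algorithm on each $I_P$ separately.

We count the pairs with $\alpha+\beta\in I_P$ and $|\beta|<K$. For each fixed
$\alpha$ with $|\alpha|\le P/2$, apply $(*)$ with $H=P/2$ to
$\{\beta:\alpha+\beta\in I_P\}$. The remaining pairs have $|\alpha+\beta|>P/2$.
For these, fix $\gamma=\alpha+\beta$ and apply $(*)$ with $H=P/2$ to
$\{\beta:\beta\le\gamma\}$. Each case contributes at most $4KM(I_P)/P$ pairs.
Grouping the terms of Lemma~\ref{lem:sweep} by $2^s\le|\beta|<2^{s+1}$ now gives
\[
D(I_P,1)\le24P\sum_{s=0}^{\log_2P}2^{-s}\cdot\frac{8\cdot2^{s+1}M(I_P)}{P}
=384\,M(I_P)\log_2(2P).
\]

It remains to bound the sum of the $M(I_P)$. The pairs $(\alpha,\beta)$ with
$\alpha+\beta\in I_P$ form a downward closed set whose maximal elements have
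degree at least $P$. At least half of them have degree in $[P/4,2P)$. For $P\ge4$
this follows from $(*)$ with $K=P/4$, and for $P\le2$ only the pair $(0,0)$ is
excluded. A given degree lies in at most three of these intervals. Hence
$\sum_PM(I_P)\le6M(I)$.
\end{proof}

Consider a computational dag with $q$ scalar elementals, each of which is a sum,
a product, or an arbitrary univariate function with given derivatives. Sums and
products cost $\mathcal{O}(M(I))$ each. By Theorem~\ref{thm:ideal}, all
derivatives indexed by $I$ cost $\mathcal{O}(qM(I)\log(2p))$ \fma. In
particular, all derivatives of orders up to $p\ge2$ along one direction cost
$\mathcal{O}(qp^2\log p)$. For $I=I_{n,p}$ with $n\ge2$, Theorem~\ref{thm:one}
removes the logarithm. In that case arbitrary univariate elementals cost no more
than Leibniz products, up to an absolute constant.

The upper bounds carry over to adjoints by the argument of Baur and Strassen
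\cite{Baur1983}. The adjoint of the instruction \eqref{eq:fma} consists of the
updates
\[
\bar v_1\leftarrow\bar v\cdot v_2+\bar v_1,\qquad
\bar v_2\leftarrow\bar v\cdot v_1+\bar v_2,\qquad
\bar v_3\leftarrow\bar v\cdot1+\bar v_3,
\]
which are again subtraction-free. So a scalar output of a program of length $C$
and its whole gradient cost at most $4C$. An adjoint of order $p$ in the sense of
\cite{Naumann2021} is the gradient of a weighted sum of the components of a
tangent of order $p$ with respect to one direction that occurs once. It therefore
obeys the same bound as that tangent. Likewise, the partial Bell polynomials
$B_{p,1},\dots,B_{p,p}$ form the gradient of $(f\circ g)^{[p]}$ with respect to
the derivatives of $f$. Together they cost $\mathcal{O}(p^2\log p)$ \fma.

\section{Conclusion}

Although exact minimization of the \fma\ count is hard in general
\cite{Naumann2021}, its growth with the order can be determined for dense chains
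of bounded, nonincreasing dimensions. Without subtraction, the exponent of $p$ is
twice the input dimension. The recurrences \eqref{eq:U} and \eqref{eq:V} come
within a factor $\mathcal{O}(\log p)$ of the best possible program, however long
the chain is. For a fixed chain of this kind whose first elemental reduces the
dimension, they are optimal up to a constant.

Two gaps remain. We do not know whether the logarithm is necessary when the
dimensions are equal. By Proposition~\ref{prop:support}, a proof of necessity for
two scalar functions would have to use the values of the coefficients in Fa\`a di
Bruno's formula. For $r>n$ we have no lower bound that matches
$\mathcal{O}(p^{n+r})$. Theorem~\ref{thm:one} and the number of inputs give only
$\Omega(p^{2n}+p^r)$. Our lower bounds do not apply to programs with subtraction,
which are asymptotically faster in the scalar case \cite{Kinoshita2024}. We have
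not optimized the constants or measured the order at which the new algorithm
overtakes existing implementations.

\begin{thebibliography}{99}

\bibitem{Baur1983}
W.~Baur and V.~Strassen.
The complexity of partial derivatives.
\emph{Theoretical Computer Science}, 22:317--330, 1983.

\bibitem{Brent1978}
R.~Brent and H.~Kung.
Fast algorithms for manipulating formal power series.
\emph{Journal of the ACM}, 25(4):581--595, 1978.

\bibitem{EGZ1961}
P.~Erd\H{o}s, A.~Ginzburg, and A.~Ziv.
Theorem in the additive number theory.
\emph{Bulletin of the Research Council of Israel}, 10F:41--43, 1961.

\bibitem{Griewank2008}
A.~Griewank and A.~Walther.
\emph{Evaluating Derivatives: Principles and Techniques of Algorithmic
Differentiation}. SIAM, 2nd edition, 2008.

\bibitem{Hibi1989}
T.~Hibi.
What can be said about pure O-sequences?
\emph{Journal of Combinatorial Theory, Series A}, 50(2):319--322, 1989.

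\bibitem{Hoeven2002}
J.~van~der Hoeven.
Relax, but don't be too lazy.
\emph{Journal of Symbolic Computation}, 34(6):479--542, 2002.

\bibitem{Imoto2026}
F.~Imoto.
Computing high-order mixed derivatives in physics-informed neural networks using
multi-index Bell polynomials. arXiv:2609.03768, 2026.

\bibitem{Jerrum1982}
M.~Jerrum and M.~Snir.
Some exact complexity results for straight-line computations over semirings.
\emph{Journal of the ACM}, 29(3):874--897, 1982.

\bibitem{Kinoshita2024}
Y.~Kinoshita and B.~Li.
Power series composition in near-linear time. arXiv:2404.05177, 2024.

\bibitem{Naumann2008}
U.~Naumann.
Optimal Jacobian accumulation is NP-complete.
\emph{Mathematical Programming, Ser.~A}, 112(2):427--441, 2008.

\bibitem{Naumann2021}
U.~Naumann.
On the computational complexity of the chain rule of differential calculus.
arXiv preprint, July 2021.

\bibitem{Paterson1973}
M.~Paterson and L.~Stockmeyer.
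On the number of nonscalar multiplications necessary to evaluate polynomials.
\emph{SIAM Journal on Computing}, 2(1):60--66, 1973.

\bibitem{Schnorr1976}
C.~Schnorr.
A lower bound on the number of additions in monotone computations.
\emph{Theoretical Computer Science}, 2:305--315, 1976.

\bibitem{Sheldon2018}
D.~Sheldon, K.~Winner, and D.~Sujono.
Learning in integer latent variable models with nested automatic
differentiation. In \emph{Proceedings of ICML}, 2018. arXiv:1806.03207.

\bibitem{Strassen1973}
V.~Strassen.
Vermeidung von Divisionen.
\emph{Journal f\"ur die reine und angewandte Mathematik}, 264:184--202, 1973.

\end{thebibliography}
\end{document}
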